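# SUPERLINEAR CONVERGENCE OF RANDOMLY STARTED SQMR FOR NONSYMMETRIC TOEPLITZ MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reversing the rows of a real Toeplitz system makes it symmetric. One can then apply MINRES, which has convergence bounds but needs a positive definite preconditioner, or SQMR, which accepts an indefinite one. SQMR was the faster of the two in the experiments of Pestana and Wathen, but it minimizes no fixed norm and can break down.

We prove a priori bounds for SQMR that hold with high probability, in exact arithmetic, when the initial guess is Gaussian. Neither definiteness nor diagonalizability is assumed. Suppose that the Toeplitz generating function has no zeros, has winding number zero and satisfies a mild smoothness condition. Then SQMR with the Strang or optimal circulant converges superlinearly, uniformly in the dimension and the right-hand side. For a general symmetric system whose preconditioned matrix is the identity plus terms of rank $K$ and of sufficiently small norm $\epsilon$, the convergence factor is $O(\epsilon^{1/(4K)})$, provided that this matrix and its inverse are bounded. The factor is $O(\epsilon)$ when the outlying eigenvalues are separated. A non-Toeplitz example shows that, without separation, an exponent of order $1/K$ is best possible.

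**Key words.** circulant preconditioner, indefinite preconditioner, SQMR, superlinear convergence, Toeplitz matrix

**AMS subject classifications.** 65F08, 65F10, 15B05

**1. Introduction.** For symmetric positive definite Toeplitz systems

$$A_nx=b, \tag{1.1}$$

the circulant preconditioners $C_n$ of Strang [20] and T. Chan [6] make the conjugate gradient method (CG) converge superlinearly. For suitable generating functions the bounds do not depend on $n$ [5].

Pestana and Wathen [18] treated real nonsymmetric $A_n$ by multiplying (1.1) by the exchange matrix $Y_n$, which reverses the rows. Since $Y_nA_n$ is symmetric, MINRES applies once $C_n$ is replaced by its absolute value. The preconditioned eigenvalues then form two clusters, at $\pm1$, and a cluster radius $\epsilon$ gives a convergence factor of order $\sqrt\epsilon$ per step. The spectrum of $Y_nA_n$ has since been studied in detail; see [2] and its references.

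Pestana and Wathen also tested SQMR [9] with the symmetric indefinite preconditioner $Y_nC_n$. This method has short recurrences and keeps the single cluster at $1$. On their four problems, with $n=1000$ and the optimal circulant, it needed 5, 6, 11 and 15 steps, against 10, 14, 18 and 24 for MINRES. They doubted, however, that its rate of convergence could be guaranteed.

There are good reasons for doubt. Superlinear bounds for GMRES [16] rest on its optimality; see [7] for recent work on GMRES and Toeplitz structure. The classical bounds for Lanczos-type solvers involve quantities that are not known in advance, such as the conditioning of the eigenvectors of the Lanczos matrix [8] or an inf-sup constant on the Krylov spaces [1]. The choice of left starting vector can change the behavior drastically [10].

Randomness has given partial answers. Random starting vectors are known to avoid exact breakdown [14], and a stochastic model has been proposed for the related IDR methods [19]. A recent randomized Lanczos process [11] gives up short recurrences. The associated Padé approximants converge in measure [17], but this gives no control at the one point that matters for a linear system.

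In this paper we show that a Gaussian initial guess is enough to guarantee convergence, with no change to SQMR. Theorem 6 bounds the residual, with high probability, through the singular values of the difference between the preconditioned matrix and the identity, provided that these become small. Theorem 7 gives a convergence factor of order $\epsilon$ when the outliers are separated.

Theorem 8 is the application to (1.1). Let the generating function have no zeros and winding number zero, and let its coefficients satisfy $\sum|a_j|<\infty$ and $\sum|j|a_j^2<\infty$. Then convergence is superlinear, uniformly in $n$ and $b$. Finally, Proposition 9 shows that the exponent in Theorem 6 is sharp up to a constant factor for general symmetric systems. In the worst case it is smaller than the GMRES exponent by a factor proportional to the number of outliers.

In place of a minimization property, the proofs use an identity that expresses the residual through the derivatives of the Ritz values with respect to the initial residual. Arithmetic is exact throughout.

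**2. Preliminaries.** Let $H,M\in\mathbb R^{n\times n}$ be symmetric and nonsingular. We solve $Hx=\tilde b$ with preconditioner $M$, and put

$$S=M^{-1},\qquad N=HM^{-1}-I.$$

Since $SN$ is symmetric, $Sp(N)=p(N)^TS$ for every rational function $p$ defined at $N$.

Norms are Euclidean unless marked otherwise, and $\kappa(M)=\|M\|\|S\|$. The singular values of $N$ are $\sigma_1\ge\sigma_2\ge\cdots$, with $\sigma_j=0$ for $j>n$. Its eigenvalues $\lambda_1,\lambda_2,\dots$ are listed with algebraic multiplicity, in order of nonincreasing modulus. Its minimal polynomial is $\mu$, of degree $\ell$. We fix

$$\alpha\ge\max\{1,\|N\|,\|(I+N)^{-1}\|\}.$$

The initial residual $r=r_0$ is Gaussian, with arbitrary mean and with covariance at least $\omega^2I$, where $\omega>0$. Let $\beta\ge1$ be the least number such that

$$\|Nr\|\le\beta\omega,\qquad |r^TSNr|\le\beta^2\omega^2\|S\|. \tag{2.1}$$

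We always have $\beta\le1+\alpha\|r\|/\omega$, but $\beta$ can be much smaller. Some condition on $r$ is necessary, since SQMR breaks down at once if $r^TSr=0$.

For a function $p$ of the variable $t$, define

$$\varphi(p)=r^TSp(N)r,\qquad D_k=\det\big(\varphi(t^{i+j})\big)_{i,j=0}^{k-1}.$$

If $D_k\ne0$, there is a unique monic polynomial $\pi_k$ of degree $k$ with

$$\varphi(\pi_kp)=0\quad\text{whenever }\deg p<k. \tag{2.2}$$

Its zeros are the Ritz values. By Cramer's rule, the coefficients of $D_k\pi_k$ are polynomials in $r$ of degree at most $2k$.

We use the standard description of the algorithm [9, 12, 21]. The preconditioned CG recurrences, run without regard to definiteness, reach step $k$ if $D_j\ne0$ and $\pi_j(-1)\ne0$ for all $j\le k$. Their residuals are

$$\hat r_k=q_k(N)r,\qquad q_k=\pi_k/\pi_k(-1).$$

Right-preconditioned SQMR averages these iterates so that its residual is

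$$r_k=\frac{\sum_{j=0}^k\|\hat r_j\|^{-2}\hat r_j}{\sum_{j=0}^k\|\hat r_j\|^{-2}}. \tag{2.3}$$

By the Cauchy–Schwarz inequality,

$$\|r_k\|\le\sqrt{k+1}\,\|\hat r_k\|. \tag{2.4}$$

If $\hat r_k=0$, SQMR stops with the solution, and we set all later residuals to zero.

The first lemma is an analogue, for SQMR, of the genericity results of Joubert [14].

LEMMA 1. *For almost every $r$, we have $D_k\ne0$ for $k\le\ell$, and for $k<\ell$ the zeros of $\pi_k$ are simple and avoid $0$, $-1$ and the spectrum of $N$. In particular, SQMR almost surely runs without breakdown and terminates at step $\ell$.*

*Proof.* Allow $r$ to be complex, and regard $\varphi=\varphi_r$ as a functional on $\mathcal A=\mathbb C[t]/(\mu)$. The kernel of the form $\varphi_r(uv)$ is an ideal, and every nonzero ideal contains one of the polynomials $\mu_j=\mu/(t-\lambda_j)$. Each $S\mu_j(N)$ is symmetric and nonzero, so some $r$ has $\varphi_r(\mu_j)\ne0$ for all $j$. For this $r$ the form is nondegenerate, that is, $D_\ell\ne0$.

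Every functional on $\mathcal A$ is then $p\mapsto\varphi_r(vp)$ for some $v$. Invertible elements $v$ are dense and have square roots $u$, and $\varphi_r(u^2p)=\varphi_{u(N)r}(p)$. Hence the functionals that arise from complex vectors are dense. It follows that a polynomial in the values of $\varphi$ is nonzero for almost every real $r$ as soon as it is nonzero for one functional on $\mathcal A$.

Let $k<\ell$, and let $\pi$ be monic of degree $k$, with simple zeros $\theta$ that avoid the points listed. Define $\varphi(p)$ as the sum of the residues of $p/(\pi\mu)$ at the zeros of $\mu$. For $\deg p\le2k-1$, the residue theorem gives

$$\varphi(p)=-\sum_\theta\frac{p(\theta)}{\pi'(\theta)\mu(\theta)}.$$

For this functional $D_k\ne0$ and $\pi_k=\pi$, which proves the assertions for $k<\ell$. Finally, $\pi_\ell=\mu$ and $\mu(-1)\ne0$. $\square$

The next lemma extends Kane's strong anticoncentration inequality [15] from polynomials to algebraic functions. The rotation used in the proof is taken from his argument.

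LEMMA 2. *Let $P(z,g)$ be a complex polynomial of degree $p\ge1$ in $z$ and of degree at most $D\ge1$ in $g\in\mathbb R^n$. Suppose that $P(\cdot,g)$ has $p$ distinct nonzero roots for almost every $g$. If $g$ is standard Gaussian and $0<\delta<1$, then with probability at least $1-\delta$ every root $\theta$ satisfies*

$$\|\nabla_g\theta\|\le c\,pD^2\delta^{-1}|\theta|,$$

*where $c$ is an absolute constant.*

*Proof.* Let $W(g)$ be the product of the leading coefficient, the constant coefficient and the discriminant of $P(\cdot,g)$. It is a nonzero polynomial of degree at most $2pD$. Let $y$ be an independent copy of $g$, and put $g_\tau=g\cos\tau+y\sin\tau$.

Almost surely $W(g_\tau)$ is a nonzero trigonometric polynomial, so it has at most $4pD$ complex zeros modulo $2\pi$. The law of its zero set is invariant under real translations. With $\eta=\delta/(4pD)$, the disc $|\tau|<\eta$ therefore contains a zero with probability at most $4pD\eta/\pi<\delta/2$.

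Suppose that the disc contains no zero. The roots then form $p$ analytic branches $\theta(\tau)$ on it, which never vanish and never meet. A nonconstant branch takes a value $z_0$ at most $2D$ times. Otherwise $P(z_0,g_\tau)$ would vanish identically, and the branch would meet the constant branch $z_0$.

Hence the image of $\log\theta(\tau)$ contains no disc of radius greater than $2\pi D$. By Bloch's theorem, it contains a disc whose radius is an absolute constant times $\eta|\theta'(0)/\theta(0)|$. Thus, with probability at least $1-\delta/2$, all roots satisfy

$$|y^T\nabla_g\theta|\le c'D\eta^{-1}|\theta|.$$

For a fixed complex vector $v$, we have $|y^Tv|\ge\|v\|/3$ with probability at least $1/2$. Conditioning on $g$ shows that the probability that some root has $\|\nabla_g\theta\|>3c'D\eta^{-1}|\theta|$ is at most $\delta$. $\square$

**3. Residuals and Ritz values.** In this section we scale $r$ so that $\omega=1$. For a step $1\le k<\ell$, we write $\pi=\pi_k$ and $q=q_k$. The notation $X\lesssim X'$ means $X\le\Gamma^kX'$, where $\Gamma$ depends only on $\alpha$.

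For each Ritz value $\theta$, let $q_\theta$ be the polynomial $q/(t-\theta)$. By (2.2),

$$\varphi(pq_\theta)=p(\theta)\varphi(q_\theta)\quad\text{whenever }\deg p\le k. \tag{3.1}$$

We attach to $\theta$ a weight and a relative distance,

$$w_\theta=\varphi(tq_\theta)=\theta\varphi(q_\theta),\qquad u_\theta=\frac{\operatorname{dist}(\theta,\{0,\lambda_1,\dots,\lambda_k\})}{|\theta|}\le1.$$

LEMMA 3. *There are numbers $L=L_k$, with $1\le L\lesssim\delta^{-1}$, such that with probability at least $1-\delta$ the following hold for all $1\le k<\ell$:*

$$\|S\pi(N)^2r\|\le L|\varphi(\pi^2)|,\qquad \|S(I+N)^{-1}\pi(N)^2r\|\le L\Big|\varphi\Big(\frac{\pi^2}{1+t}\Big)\Big|, \tag{3.2}$$

$$\|\hat r_k\|\le L\|M\|\sum_\theta u_\theta|w_\theta|. \tag{3.3}$$

*Proof.* Let $\nabla$ denote the gradient in $r$. For fixed $p$ we have $\nabla\varphi(p)=2Sp(N)r$. Put

$$h=\varphi(\pi^2),\qquad F=\varphi\big(q^2/(1+t)\big).$$

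Every partial derivative of $\pi$ with respect to $r$ has degree less than $k$. Every partial derivative of $q$ is $1+t$ times a polynomial of degree less than $k$. By (2.2) these derivatives contribute nothing to $\nabla h$ and $\nabla F$, so

$$\nabla h=2S\pi(N)^2r,\qquad\nabla F=2S(I+N)^{-1}q(N)^2r. \tag{3.4}$$

Next, differentiate $\varphi(\pi)=0$, using $\pi=\prod(t-\theta)$, and divide by $\pi(-1)$. This gives the identity

$$2S\hat r_k=\sum_\theta\varphi(q_\theta)\nabla\theta. \tag{3.5}$$

The Schur complement formula gives $h=D_{k+1}/D_k$ and

$$F=\frac{\det\big(\varphi((1+t)^{i+j-1})\big)_{i,j=0}^k}{\det\big(\varphi((1+t)^{i+j-1})\big)_{i,j=1}^k},$$

where the denominator is $(-1)^kD_k\pi(-1)$. Thus $h$ and $F$ are ratios of polynomials of degree at most $2k+2$. Almost surely $h\ne0$. Then $q(N)^2r\ne0$ and $\nabla F\ne0$, so $F$ is not identically zero.

Write $r=\bar r+\Sigma g$ with $\|\Sigma^{-1}\|\le1$. Gradients in $r$ are then no larger than gradients in $g$. Apply Lemma 2 to the linear equations defining $h$ and $F$, and to $D_k\pi(z+\lambda)$ for $\lambda\in\{0,\lambda_1,\dots,\lambda_k\}$. Allow each of these a failure probability of $2^{-k}\delta/(k+3)$. Outside an event of probability at most $\delta$, for every $k$,

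$$\|\nabla h\|\le L|h|,\qquad\|\nabla F\|\le L|F|,\qquad\|\nabla\theta\|\le Lu_\theta|\theta|.$$

Now (3.2) and (3.3) follow from (3.4) and (3.5). $\square$

From here on we work on the event of Lemma 3. It remains to show that every Ritz value either has small weight or lies very close to an eigenvalue.

Let $d(\rho)$ be the number of eigenvalues with $|\lambda_j|>\rho$. We call a pair $(\rho,K)$ *admissible* if

$$0<\rho\le\tfrac14,\qquad\sigma_{K+1}\le\rho/2,\qquad K\le k,\qquad d(\rho)<k.$$

For such a pair we write $d=d(\rho)$ and $\chi(z)=\prod_{j\le d}(1-\lambda_j/z)$. The function $\chi(z)(z-N)^{-1}$ is analytic for $|z|>\rho$.

LEMMA 4. *If $(\rho,K)$ is admissible, then for $|z|=2\rho$ off the spectrum of $N$,*

$$|\chi(z)|\big(1+\|(z-N)^{-1}\|\big)\lesssim\rho^{-3K-1}.$$

*Proof.* Write $N=R+E$ with $\operatorname{rank}R\le K$, $\|R\|\le\alpha$ and $\|E\|\le\rho/2$. For $|z|\ge\rho$,

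$$z-N=(z-E)W(z),\qquad W(z)=I-(z-E)^{-1}R.$$

At most $K$ singular values of $W$ exceed $1$, and none exceeds $3\alpha/\rho$. So $\Delta=\det W$ and the adjugate of $W$ are both bounded by $J=(3\alpha/\rho)^K$.

We have $\Delta(\infty)=1$, and the zeros of $\Delta$ in $|z|>\rho$ are $\lambda_1,\dots,\lambda_d$. Factor $\Delta=\mathcal B\Delta_0$, where

$$\mathcal B(z)=\prod_{j\le d}\frac{\rho(z-\lambda_j)}{\rho^2-\bar\lambda_jz}$$

has modulus one on $|z|=\rho$. In $|z|>\rho$ the function $\Delta_0$ has no zeros and is bounded by $J$. Also $|\Delta_0(\infty)|=\prod_{j\le d}(|\lambda_j|/\rho)\ge1$.

Let $|z|=2\rho$. Harnack's inequality for $\log(J/|\Delta_0|)$ gives

$$|\Delta_0(z)|\ge|\Delta_0(\infty)|^3J^{-2}.$$

Comparing factors gives $|\chi/\mathcal B|\le(3/2)^d|\Delta_0(\infty)|$. Hence $|\chi/\Delta|\le(3/2)^dJ^2$, and

$$\|\chi(z)(z-N)^{-1}\|\le(3/2)^dJ^3\rho^{-1}.$$

Multiplying by $\|z-N\|\le2\alpha$ bounds $|\chi(z)|$ as well. $\square$

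To locate the Ritz values we use a diagonal entry of the resolvent of the Lanczos matrix. This device is familiar from the theory of bounded complex Jacobi matrices [3]. Here (3.2) takes the place of boundedness.

LEMMA 5. *Let $(\rho,K)$ be admissible, and let $Z=\|S\|L^2\beta^4$. Every Ritz value satisfies*

$$|w_\theta|\lesssim Z\rho^{-3K-1}, \tag{3.6}$$

$$|w_\theta|\prod_{j\le d}\frac{|\theta-\lambda_j|}{\rho}\lesssim Z\rho^{k-6K-3}. \tag{3.7}$$

*Proof.* With $h=\varphi(\pi^2)$, let

$$G(z)=\frac zh\,\varphi\Big(\frac{\pi^2}{z-t}\Big)=1+\frac1h\big((z-N)^{-1}Nr\big)^TS\pi(N)^2r.$$

By (2.2), $G$ vanishes at every Ritz value. By (2.1) and (3.2),

$$|G(z)|\le L\beta\big(1+\|(z-N)^{-1}\|\big).$$

The second inequality in (3.2) gives

$$\frac1{|G(-1)|}=\left|1+\frac{(Nr)^TS(I+N)^{-1}\pi(N)^2r}{\varphi(\pi^2/(1+t))}\right|\le2L\beta.$$

Moreover, $|\chi(-1)|=\prod_{j\le d}|1+\lambda_j|\ge\alpha^{-d}$.

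Let $\psi$ be a Möbius map of $\{|z|>2\rho\}\cup\{\infty\}$ onto the unit disc, with $\psi(-1)=0$. The function $\chi G$ is analytic on the closure of this region. Jensen's inequality and Lemma 4 give

$$\prod_{|\theta|>2\rho}\frac1{|\psi(\theta)|}\le\frac{\max_{|z|=2\rho}|\chi(z)G(z)|}{|\chi(-1)G(-1)|}\lesssim(L\beta)^2\rho^{-3K-1}. \tag{3.8}$$

For $|\zeta|\le2\rho$ and any $z$,

$$\frac1{|1+\zeta|}\le2,\qquad\frac{|z-\zeta|}{|1+\zeta|}\le2(|z|+2\rho).$$

By the maximum principle in $\zeta$, these bounds hold for $|\zeta|>2\rho$ once their right-hand sides are divided by $|\psi(\zeta)|$. Since

$$|q_\theta(z)|=\frac1{|1+\theta|}\prod_{\theta'\ne\theta}\frac{|z-\theta'|}{|1+\theta'|},$$

it follows from (3.8) that

$$|q_\theta(z)|\lesssim(L\beta)^2\rho^{-3K-1}(|z|+\rho)^{k-1}. \tag{3.9}$$

Now put $\Phi(z)=\varphi(t/(z-t))$. Then

$$z\Phi(z)=r^TSNr+(Nr)^TS(z-N)^{-1}Nr,$$

and so

$$|z\Phi(z)|\le\|S\|\beta^2\big(1+\|(z-N)^{-1}\|\big). \tag{3.10}$$

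For every polynomial $p$,

$$\varphi(tp)=\frac1{2\pi i}\oint_{|z|=2\alpha}p(z)\Phi(z)\,dz.$$

Taking $p=q_\theta$ and using (3.9) and (3.10) proves (3.6).

For (3.7), take $p=q_\theta\prod_{j\le d}(t-\lambda_j)$. Since $d+1\le k$, identity (3.1) applies. Since $\chi\Phi$ is analytic for $|z|>\rho$, the contour can be shrunk. Thus

$$w_\theta\prod_{j\le d}(\theta-\lambda_j)=\frac1{2\pi i}\oint_{|z|=2\rho}z^dq_\theta(z)\chi(z)\Phi(z)\,dz.$$

By (3.9), (3.10) and Lemma 4, the modulus of the integral is $\lesssim Z\rho^{d+k-6K-3}$. $\square$

**4. Convergence bounds for SQMR.** We return to general $\omega$ and set

$$\Xi=\omega\,\kappa(M)\beta^4\delta^{-3}.$$

Both theorems below hold on the single event of Lemma 3, simultaneously for all values of their parameters. In both, $\Gamma$ depends only on $\alpha$.

THEOREM 6. *Let $H$ and $M$ be symmetric and nonsingular, and let $r_0$ be Gaussian with covariance at least $\omega^2I$. Let $0<\gamma\le1/(256\alpha)$, and let the integers $1\le K\le m$ satisfy*

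$$\sigma_{K+1}\le\gamma,\qquad\sigma_{m+1}\le\gamma^{2K}.$$

*With probability at least $1-\delta$, the SQMR residuals satisfy*

$$\|r_k\|\le\Xi\,\Gamma^k\gamma^{(k-13m)/2}\qquad\text{for all }k>13m. \tag{4.1}$$

*Proof.* We may assume that $\omega=1$ and $k<\ell$. We first note that, for $j\ge1$ and $\varrho>0$,

$$\sigma_{j+1}\le\varrho^2/\alpha\quad\text{implies}\quad d(\varrho)<2j.$$

This is trivial if $2j>n$. Otherwise Weyl's inequality [13, Theorem 3.3.2] gives $|\lambda_1\cdots\lambda_{2j}|\le\sigma_1\cdots\sigma_{2j}\le\varrho^{2j}$.

Put $\rho=\sqrt{\alpha\gamma}\le1/16$ and $\rho'=\rho^{2K}$. Then $\sigma_{K+1}\le\rho^2/\alpha$ and $\sigma_{m+1}\le(\rho')^2/\alpha$. Hence $d(\rho)<2K$ and $d(\rho')<2m$, and both $(4\rho,K)$ and $(\rho',m)$ are admissible.

Suppose first that $|\theta|\le2\rho$. In (3.7) for the pair $(4\rho,K)$, every factor of the product is at least $1/2$. Therefore

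$$u_\theta|w_\theta|\lesssim Z\rho^{k-6K-3}.$$

Suppose next that $|\theta|>2\rho$, and use (3.7) for $(\rho',m)$. An eigenvalue with $|\lambda_j|\le\rho$ has $|\theta-\lambda_j|\ge\rho'$. Each of the fewer than $2K$ other eigenvalues has $|\theta-\lambda_j|\ge u_\theta|\theta|\ge u_\theta\rho'$. Thus

$$u_\theta^{2K}|w_\theta|\lesssim Z\rho^{2K(k-6m-3)}.$$

Combining this with (3.6) for $(4\rho,K)$ gives

$$u_\theta|w_\theta|=\big(u_\theta^{2K}|w_\theta|\big)^{\frac1{2K}}|w_\theta|^{1-\frac1{2K}}\lesssim Z\rho^{k-6m-3K-4}.$$

In both cases $u_\theta|w_\theta|\lesssim Z\rho^{k-13m}$. The result follows from (3.3) and (2.4). $\square$

The analysis of MINRES in [18] starts from a splitting of the preconditioned matrix as $I+R+E$, with $\operatorname{rank}R=K$ and $\|E\|\le\epsilon$. For such a splitting we can take $m=K$ and $\gamma=\epsilon^{1/(2K)}$, provided that $\epsilon\le(256\alpha)^{-2K}$. Then

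$$\|r_k\|\le\Xi\,\Gamma^k\epsilon^{(k-13K)/(4K)}\qquad(k>13K). \tag{4.2}$$

The division by $K$ disappears when the outliers are separated.

THEOREM 7. *Let $H$, $M$ and $r_0$ be as in Theorem 6. Let $\sigma_{K+1}\le\epsilon$, where $0<\epsilon\le1/8$. Suppose that the $d$ eigenvalues of $N$ of modulus greater than $2\epsilon$ are simple and at least $\eta\epsilon$ apart, where $0<\eta\le1$. With probability at least $1-\delta$,*

$$\|r_k\|\le\Xi\,\eta^{-d}\,\Gamma^k\epsilon^{k-6K-3}\qquad\text{for all }k>\max\{d,K\}.$$

*Proof.* Again let $\omega=1$ and $k<\ell$. The pair $(2\epsilon,K)$ is admissible.

The outlier nearest to a Ritz value $\theta$ is at distance at least $u_\theta\epsilon$. This is clear if $|\theta|\le\epsilon$, and otherwise it follows from the definition of $u_\theta$. Every other outlier is at distance at least $\eta\epsilon/2$. Hence the product in (3.7) is at least $u_\theta(\eta/4)^d$. Now apply (3.3) and (2.4). $\square$

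REMARK 1. The convergence factor in Theorem 7 is of order $\epsilon$, the square of the order in the MINRES bound of [18]. This is consistent with the ratio of nearly two between the iteration counts quoted in Section 1. Our constants are too large to predict counts as small as those.

**5. Circulant preconditioners in SQMR.** Let $A_n=(a_{i-j})$ be real, with generating function $f(x)=\sum_ja_je^{ijx}$. The Strang circulant has first column $c_j=a_j$ for $0\le j\le n/2$ and $c_j=a_{j-n}$ for $n/2<j<n$. The optimal circulant has

$$c_j=\big((n-j)a_j+ja_{j-n}\big)/n,$$

and minimizes $\|A_n-C_n\|_F$ over all circulants [6]. We apply SQMR with $H=Y_nA_n$, $M=Y_nC_n$ and $\tilde b=Y_nb$.

THEOREM 8. *Suppose that $\sum|a_j|<\infty$, and that $f$ has no zeros and has winding number zero. Let $C_n$ be the Strang or the optimal circulant, and let $0<\vartheta,\delta<1$. There are $n_0=n_0(f)$ and $k_0=k_0(f,\vartheta,\delta)$ with the following property.*

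*Let $n\ge n_0$, let $b\ne0$ be arbitrary, and take $x_0=\|b\|g$ with $g$ standard Gaussian. With probability at least $1-\delta$, the following hold for all $k\ge k_0$.*

(i) *$\|b-A_nx_k\|\le n^2\vartheta^k\|b\|$.*

(ii) *If $\sum|j|a_j^2<\infty$, then $\|b-A_nx_k\|\le\vartheta^k\|b\|$.*

(iii) *If the $a_j$ decay exponentially and $C_n$ is the Strang circulant, then*

$$\|b-A_nx_k\|\le e^{-ck^{3/2}}\|b\|,\qquad c=c(f)>0.$$

*Proof.* Let $\|b\|=1$. For a continuous generating function with no zeros and winding number zero, the Gohberg–Feldman theorem [4, Chapter 2] states that $A_n$ is invertible for large $n$, with uniformly bounded inverses. The eigenvalues of $C_n$ are values of partial sums or Fejér means of $f$, and these converge uniformly to $f$. Since

$$N=Y_n(A_n-C_n)C_n^{-1}Y_n,$$

both $\alpha$ and $\kappa(M)$ can be bounded in terms of $f$ for $n\ge n_0$. We have $r_0=Y_nb-Hg$, so we may take $\omega=1/\sup_{n\ge n_0}\|A_n^{-1}\|$. Also $\|r_k\|=\|b-A_nx_k\|$.

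Split $f$ into the terms with $|j|\le J$ and the rest. For $n>2J$, the Toeplitz matrix of the first part differs from its Strang circulant by a matrix of rank at most $2J$. The two circulants of this part differ in norm by at most $n^{-1}\sum_{|j|\le J}|ja_j|$. Hence, for $i>2J$ and all $n$,

$$\sigma_i(A_n-C_n)\le2\sum_{|j|>J}|a_j|+\frac1i\sum_{|j|\le J}|ja_j|, \tag{5.1}$$

and the last term is absent for the Strang circulant. In particular, $\sigma_i(N)\to0$ as $i\to\infty$, uniformly in $n\ge n_0$.

Choose $\gamma\le1/(256\alpha)$ with $\Gamma\sqrt\gamma\le\vartheta/2$. Then choose $K$, and finally $m$, so that Theorem 6 applies for every $n\ge n_0$. With probability at least $1-\delta/2$,

$$\|r_k\|\le c(f,\vartheta,\delta)\,\beta^4(\vartheta/2)^k\qquad(k>13m). \tag{5.2}$$

By Markov's inequality, $\beta\le1+\alpha\|r_0\|/\omega\le c(f,\delta)\sqrt n$ with probability at least $1-\delta/2$. This proves (i).

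For (ii) we bound $\beta$ independently of $n$. For the Strang circulant, the nonzero diagonals of $A_n-C_n$ have indices $|j|\ge n/2$. Diagonal $j$ has $n-|j|$ entries, equal to $a_j-a_{j\mp n}$, and $n-|j|=|j\mp n|\le|j|$. Therefore

$$\|A_n-C_n\|_F^2\le4\sum|j|a_j^2.$$

The same bound holds for the optimal circulant by its minimizing property. So $\|N\|_F$ is bounded, and hence so are $\mathbb E\|Nr_0\|^2$ and the variance of $r_0^TSNr_0$.

Up to a bounded term, the mean of $r_0^TSNr_0$ is

$$\operatorname{tr}(HSNH)=\operatorname{tr}\big((I+N)(H-M)(I+N)^T\big)=\operatorname{tr}(H-M)+O(\|N\|_F^2),$$

where we used $H-M=NM$. The traces of $H$ and $M$ are the antidiagonal sums of $A_n$ and $C_n$, so $|\operatorname{tr}(H-M)|\le3\sum|a_j|$. By Chebyshev's inequality, $\beta\le c(f,\delta)$ with probability at least $1-\delta/2$. Together with (5.2), this proves (ii).

In case (iii), (5.1) gives a number $\xi<1$ such that $\sigma_i\le\xi^i$ for all large $i$, uniformly in $n$. For large $k$, take

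$$m=\lfloor k/26\rfloor,\qquad K=\lceil\sqrt m\,\rceil,\qquad\gamma=\xi^{\sqrt m/4}.$$

These satisfy the hypotheses of Theorem 6, so

$$\|r_k\|\le\Xi\,\Gamma^k\xi^{k\sqrt m/16}. \tag{5.3}$$

Since $\beta$ is bounded as in (ii), this proves (iii). $\square$

REMARK 2. Each step costs $O(n\log n)$ operations. In case (ii), SQMR therefore reaches any fixed tolerance, with any fixed probability less than one, in $O(n\log n)$ operations and $O(n)$ storage.

REMARK 3. Theorem 8 does not cover the two ill-conditioned examples of [18]. One has nonzero winding number, and the generating function of the other has a zero.

**6. Sharpness for symmetric systems.** The division by $K$ in (4.2) reflects the actual behavior of SQMR. In the following example, the Lanczos process mistakes a Jordan block of order $K$ with two weak links for a block of order $K-2$. We write $X\asymp X'$ if $X/X'$ stays between two positive constants as $\rho\to0$.

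PROPOSITION 9. *Fix $K\ge5$ and $k\ge2K$. There are a symmetric orthogonal matrix $M$ and symmetric matrices $H_\rho$, all of order $k+3$, with $\sigma_1\le\rho$ and $\sigma_{K+1}\le\rho^K$, such that for almost every $r_0$ the SQMR residual satisfies*

$$\|r_k\|\asymp\rho^{3k}\qquad(\rho\to0).$$

*The $k$th residual of right-preconditioned GMRES is $O(\rho^{K(k-K)})$.*

*Proof.* Put $s=K-2$, $\epsilon=\rho^{K-1}$ and $\eta=\rho^{2k}$, so that $\eta^{K-1}=\epsilon^{2k}$. Let $J$ be the $K\times K$ matrix whose subdiagonal is $(\eta,1,\dots,1,\eta)$ and whose other entries vanish. Let $\Omega$ be diagonal of order $k-s+1$, with distinct entries $d_i\in[0,1]$. Define

$$M=Y_K\oplus I,\qquad T=(I+J)\oplus\epsilon\Omega,\qquad N=\tfrac\rho2T,\qquad H_\rho=(I+N)M.$$

The subdiagonal of $J$ is palindromic, so $H_\rho$ is symmetric. The singular value bounds are immediate. The polynomial $(t-1)^Kt^{k-K}$, evaluated at $T$ and normalized at $-2/\rho$, gives the GMRES bound.

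For the rest of the proof, $\varphi$ and $\pi_j$ refer to $T$ rather than $N$. Thus

$$\hat r_j=\pi_j(T)r/\pi_j(-2/\rho).$$

Write $r=(x,z)$ according to the two blocks, and assume that all its entries are nonzero. Split $\varphi=\varphi_1+\varphi_2$ in the same way, so that $\varphi_2(p)=\sum z_i^2p(\epsilon d_i)$.

We first examine $\varphi_1$. Put $y=t-1$. The matrix $J$ is similar to the unit shift through $\operatorname{diag}(1,\eta,\dots,\eta,\eta^2)$, and this gives

$$\varphi_1(p)=\operatorname*{res}_{y=0}\frac{p(1+y)\nu(y)}{y^K},\qquad \nu(y)=\big(\eta x_1+x_2y+\dots+x_{K-1}y^{K-2}\big)^2+2x_1x_Ky^{K-1}.$$

Since $\eta^{-2}\nu(\eta w)\to(x_1+x_2w)^2$ locally uniformly, $\nu$ has two zeros $y_1,y_2=O(\eta)$. Division with remainder gives

$$y^K=(y-y_1)(y-y_2)U(y)+V(y),\qquad U(y)=y^s+\sum_{i=1}^sO(\eta^i)y^{s-i},$$

where $V$ has coefficients $O(\eta^{K-1})$. Hence $U\nu$ equals $y^K-V$ times a polynomial with bounded coefficients. For polynomials $p$ of bounded degree and with bounded coefficients, it follows that

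$$\varphi_1(Up)=O(\epsilon^{2k}). \tag{6.1}$$

On the other hand, $\|J^s\|=\eta$, so $U(J)=O(\eta)$. The last entry of $U(J)x$ is $\eta x_2+O(\eta^2)$. Therefore

$$\|U(J)x\|\asymp\eta. \tag{6.2}$$

Now let $j\le s$. At $\rho=0$, the minimal polynomial of $T$ is $t(t-1)^s$. By Lemma 1, the determinants $D_1,\dots,D_{s+1}$ have nonzero limits for almost every $r$. So $\pi_j$ converges, $\varphi(\pi_j^2)$ has a nonzero limit, and $\|\pi_j(T)r\|\asymp1$.

Next let $j=s+l$ with $1\le l\le k-s$. Consider the polynomials

$$P_i=t^ly^i\quad(0\le i<s),\qquad Q_i=U(y)(t/\epsilon)^i\quad(0\le i\le l).$$

Their Gram matrix has the following limits as $\rho\to0$.

- The entry $\varphi(P_iP_{i'})$ converges. Its limit is $0$ if $i+i'\ge s$, and $x_2^2$ if $i+i'=s-1$. The limiting block is therefore nonsingular.
- By (6.1), $\varphi(P_iQ_{i'})=O(\epsilon^{2k-l}+\epsilon^l)\to0$.
- By (6.1), $\varphi(Q_iQ_{i'})\to\sum_ez_e^2d_e^{\,i+i'}$. The limiting block is positive definite.

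For small $\rho$, the polynomials other than $Q_l$ thus have a nonsingular Gram matrix, and they form a basis of the polynomials of degree less than $j$. Orthogonalizing $Q_l$ against them gives

$$\pi_j(t)=\epsilon^lU(y)\,v_\rho(t/\epsilon)+\sum_{i<s}o(\epsilon^l)P_i(t),$$

where $v_\rho$ is monic of degree $l$ and converges to a limit $v$. In particular, $\pi_j$ has bounded coefficients.

The second block of $\pi_j(T)r$ is $\epsilon^l(\pm v(\Omega)z+o(1))$. Here $v(\Omega)z\ne0$, because $\Omega$ has more than $l$ distinct entries. In the first block, $\epsilon^lv_\rho((I+J)/\epsilon)$ tends to an invertible matrix. Using (6.2), we obtain

$$\|\pi_j(T)r\|\asymp\eta+\epsilon^l.$$

For all $j\le k$ we have $|\pi_j(-2/\rho)|\asymp\rho^{-j}$, and so

$$\|\hat r_j\|\asymp\rho^j\big(\eta+\epsilon^{\max\{j-s,0\}}\big).$$

Since $(K-1)(k-s)\ge2k$, we have $\epsilon^{k-s}\le\eta$. Hence $\|\hat r_k\|\asymp\rho^{3k}$, and $\|\hat r_k\|/\|\hat r_j\|\to0$ for $j<k$. By (2.3), $\|r_k\|/\|\hat r_k\|\to1$. $\square$

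In this example $\alpha$, $\beta$ and $\kappa(M)$ stay bounded as $\rho\to0$. The exponent of $\epsilon$ in (4.2) therefore cannot be raised above $3k/K$, even if the constant is allowed to depend arbitrarily on $k$ and $K$.

The example also explains the power $k^{3/2}$ in (5.3). For large $k$, take $K=\lceil\sqrt{k+3}\,\rceil$ and $\rho=\xi^K$. Then $\sigma_j\le\xi^j$ for every $j$, while $\|r_k\|\asymp\xi^{3kK}$ as $\xi\to0$. Thus $k^{3/2}$ is the correct order of the exponent for symmetric systems with geometrically decaying singular values. We do not know whether Toeplitz matrices with circulant preconditioners can attain these worst cases.

**7. Conclusions.** From a Gaussian initial guess, SQMR converges superlinearly with high probability when the singular values of the preconditioned matrix minus the identity decay, however nonnormal that matrix may be. For the Toeplitz systems of Theorem 8(ii), the bound is independent of the dimension. A convergence guarantee with short recurrences therefore does not require replacing the circulant by its absolute value.

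The rate depends on the outliers. If they are separated, the convergence factor is proportional to the cluster radius. If $K$ of them coalesce, the exponent can fall to order $1/K$, and Theorem 6 shows that it falls no further. Rounding errors, and generating functions with zeros, remain to be analyzed.

## REFERENCES

[1] R. E. BANK AND T. F. CHAN, *An analysis of the composite step biconjugate gradient method*, Numer. Math., 66 (1993), pp. 295–319.

[2] G. BARBARINO, S.-E. EKSTRÖM, C. GARONI, D. MEADON, S. SERRA-CAPIZZANO, AND P. VASSALOS, *Spectral properties of flipped Toeplitz matrices*, arXiv:2312.06170, 2023.

[3] B. BECKERMANN, *Complex Jacobi matrices*, J. Comput. Appl. Math., 127 (2001), pp. 17–65.

[4] A. BÖTTCHER AND B. SILBERMANN, *Introduction to Large Truncated Toeplitz Matrices*, Springer, New York, 1999.

[5] R. H. CHAN AND G. STRANG, *Toeplitz equations by conjugate gradients with circulant preconditioner*, SIAM J. Sci. Stat. Comput., 10 (1989), pp. 104–119.

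[6] T. F. CHAN, *An optimal circulant preconditioner for Toeplitz systems*, SIAM J. Sci. Stat. Comput., 9 (1988), pp. 766–771.

[7] F. CHEN AND K. M. SOODHALTER, *Constraints on admissible behavior of GMRES applied to tridiagonal Toeplitz systems*, arXiv:2609.24751, 2026.

[8] R. W. FREUND AND N. M. NACHTIGAL, *QMR: A quasi-minimal residual method for non-Hermitian linear systems*, Numer. Math., 60 (1991), pp. 315–339.

[9] R. W. FREUND AND N. M. NACHTIGAL, *Software for simplified Lanczos and QMR algorithms*, Appl. Numer. Math., 19 (1995), pp. 319–341.

[10] A. GREENBAUM, *On the role of the left starting vector in the two-sided Lanczos algorithm and nonsymmetric linear system solvers*, in Numerical Analysis 1997, Longman, Harlow, 1998.

[11] L. GRIGORI, L. PICCININI, AND I. SIMUNEC, *Randomized biorthogonalization through a two-sided Gram–Schmidt process*, arXiv:2509.04386, 2025.

[12] M. H. GUTKNECHT, *Lanczos-type solvers for nonsymmetric linear systems of equations*, Acta Numer., 6 (1997), pp. 271–397.

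[13] R. A. HORN AND C. R. JOHNSON, *Topics in Matrix Analysis*, Cambridge University Press, 1991.

[14] W. JOUBERT, *Lanczos methods for the solution of nonsymmetric systems of linear equations*, SIAM J. Matrix Anal. Appl., 13 (1992), pp. 926–943.

[15] D. M. KANE, *The correct exponent for the Gotsman–Linial conjecture*, Comput. Complexity, 23 (2014), pp. 151–175.

[16] I. MORET, *A note on the superlinear convergence of GMRES*, SIAM J. Numer. Anal., 34 (1997), pp. 513–516.

[17] J. NUTTALL, *The convergence of Padé approximants of meromorphic functions*, J. Math. Anal. Appl., 31 (1970), pp. 147–153.

[18] J. PESTANA AND A. J. WATHEN, *A preconditioned MINRES method for nonsymmetric Toeplitz matrices*, SIAM J. Matrix Anal. Appl., 36 (2015), pp. 273–288.

[19] P. SONNEVELD, *On the convergence behavior of IDR(s) and related methods*, SIAM J. Sci. Comput., 34 (2012), pp. A2576–A2598.

[20] G. STRANG, *A proposal for Toeplitz matrix calculations*, Stud. Appl. Math., 74 (1986), pp. 171–176.

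[21] L. ZHOU AND H. F. WALKER, *Residual smoothing techniques for iterative methods*, SIAM J. Sci. Comput., 15 (1994), pp. 297–312.
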